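# Weakest Intermediate Logics for Strong Equivalence in Extensions of Negation-Free Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Jongh and Hendriks showed that the weakest intermediate logic characterizing strong equivalence is intuitionistic logic for negation-free programs, and **KC** for programs with nested expressions. We determine the weakest logic for every language between these two that is closed under renaming of atoms. It is axiomatized by one explicit formula for each rule of the language. The logics that occur are exactly those axiomatized by formulas forbidding certain colourings of terminal nodes. There are continuum many of them, all with the finite model property. We also consider languages of arbitrary propositional formulas that contain the negation-free rules and are closed under renaming. Among those for which intuitionistic logic suffices, exactly two are maximal.

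## 1 Introduction

Two logic programs are *strongly equivalent* if they have the same answer sets, whatever rules are added to both. Lifschitz, Pearce and Valverde (2001) proved that this relation is equivalence in the 3-valued logic **G3** of here-and-there. Since programs use only part of the propositional language, a logic much weaker than **G3** may prove the same equivalences between them.

De Jongh and Hendriks (2003) asked for the weakest such logic. For the language

$$L_0=\{A\to B\mid A,B\in[\wedge,\vee,\bot,\top]\}$$

of negation-free rules they found intuitionistic logic, **IPL**. For the language

$$L_1=\{A\to B\mid A,B\in[\wedge,\vee,\neg,\bot,\top]\}$$

of rules with nested expressions (Lifschitz, Tang and Turner 1999) they found $\mathbf{KC}=\mathbf{IPL}+(\neg p\vee\neg\neg p)$. They found **KC** again for each smaller language with negation that they examined, including normal programs.

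It follows that the logics characterizing strong equivalence in $L_1$ are those between **KC** and **G3** (Pearce, Tompits and Woltran 2009). Some special cases in which intuitionistic provability suffices were given by Osorio, Navarro and Arrazola (2001). We know of no earlier example of a language whose weakest logic lies strictly between **IPL** and **KC**.

In this paper we ask which logics arise as the language grows from $L_0$ to $L_1$. We require only that the language be closed under renaming of atoms.

To each rule $R$ we assign a strongly equivalent program $R^*$, whose rules have the form $A\to B\vee\neg C$ with $A$ and $B$ negation-free. Our main result (Theorem 12) is that the weakest logic for such a language $L$ is

$$\mathbf{IPL}+\{R\leftrightarrow R^*\mid R\in L\}.$$

It is easy to see that these axioms suffice. The work lies in showing that they are necessary, since $R^*$ is in general not a program in $L$.

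From this we obtain a complete list of the logics that occur (Theorem 17). They are given by sets of finite simplicial complexes. There are continuum many, including all logics of bounded top width. Whether the logic is **KC** can be tested one rule at a time, on a frame with three nodes.

Finally we allow arbitrary formulas in programs, still assuming that the language contains $L_0$ and is closed under renaming. There are then exactly two maximal languages for which **IPL** suffices (Theorem 22). One of them expresses every program up to strong equivalence. We end with an example showing that Theorem 12 fails if the language is only required to contain the Horn clauses.

Two ingredients are adapted from earlier work. Building a program with one rule for each here-and-there countermodel is due to Cabalar and Ferraris (2007). Our rules differ from theirs, and the difference matters in **IPL**. The proof of the finite model property uses the method of Bezhanishvili, Bezhanishvili and Ilin (2016) for cofinal stable logics.

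## 2 Preliminaries

Formulas are built from a countably infinite set of atoms. An *expression* is a formula in the fragment $[\wedge,\vee,\neg,\bot,\top]$, and a *rule* is a member of $L_1$. An expression $B$ also stands for the rule $\top\to B$.

**Definition 1.** A *language* is a set of formulas that contains $L_0$ and is closed under permutations of the atoms. A *rule language* is a language contained in $L_1$. A *program* in $L$ is a finite subset of $L$, identified with its conjunction.

For formulas that are not rules, answer sets are the equilibrium models of Pearce (1997). All we need to know about answer sets is the following.

**Fact 2** (Lifschitz, Pearce and Valverde 2001). *Two programs are strongly equivalent iff they are equivalent in* **G3**. *This remains true if the added rules are restricted to atoms and implications between atoms.*

**Definition 3.** For a language $L$ let

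$$\mathbf W(L)=\mathbf{IPL}+\{\Pi\to R\mid \Pi\cup\{R\}\text{ is a program in }L,\ \Pi\vdash_{\mathbf{G3}}R\}.$$

Here and below, axioms are added as schemes. Equivalence in $\mathbf W(L)$ coincides with strong equivalence for programs in $L$. Any intermediate logic with this property contains $\mathbf W(L)$, because it must prove $\Pi$ and $\Pi\cup\{R\}$ equivalent. So $\mathbf W(L)$ is the weakest logic for $L$.

All Kripke frames will be finite and have a root $r$. We write $\mathrm{atom}(x)$ for the set of atoms true at $x$, and $\mathrm{top}(x)$ for the set of terminal nodes $t\ge x$. The *cone* $F_x$ consists of the nodes $y\geq x$, and ${\downarrow}x$ of the nodes $y\le x$.

For $Y\subseteq X$, the here-and-there model with $Y$ at the root and $X$ at the top is $\langle Y,X\rangle$. For nodes $x\le y$ of a given model, $\langle x,y\rangle$ abbreviates $\langle\mathrm{atom}(x),\mathrm{atom}(y)\rangle$. The *fork* $V$ is the frame consisting of a root and two terminal nodes $1,2$.

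A model *reduces* to another if there is a surjective p-morphism from the first to the second that preserves atoms. The two then satisfy the same formulas. Validity in a frame passes to its cones and p-morphic images. See Chagrov and Zakharyaschev (1997) for these notions.

Put $S(x)=\{\mathrm{atom}(t)\mid t\in\mathrm{top}(x)\}$. A formula $\neg A$ holds at $x$ iff $A$ is classically false in every member of $S(x)$. Hence the truth of an expression at $x$ depends only on the *type* $(\mathrm{atom}(x),S(x))$. We accordingly write $(Y,S)\models A$, where $S$ is a finite nonempty family of sets of atoms and $Y\subseteq\bigcap S$. By induction on expressions,

$$(Y,S)\models A,\quad Y\subseteq Y',\quad S\supseteq S'\quad\Longrightarrow\quad(Y',S')\models A.\tag{1}$$

A type *violates* a rule $A\to B$ if it satisfies $A$ but not $B$. A rule holds in a model iff no node has a type that violates it. In particular, it holds in $\langle Y,X\rangle$ iff neither $(Y,\{X\})$ nor $(X,\{X\})$ violates it.

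**Lemma 4.** *A logic axiomatized over* **IPL** *by formulas $\Pi\to R$, where $\Pi\cup\{R\}$ is a finite set of rules, has the finite model property.*

*Proof.* Let a Heyting algebra $\mathfrak A$ validate the logic and refute a formula $C$. Close the values of the subformulas of $C$ under $\wedge,\vee,\neg,\bot,\top$. The resulting lattice $\mathfrak B$ is finite. Indeed, by Glivenko's theorem only finitely many negations arise, and these together with the original values generate $\mathfrak B$ as a distributive lattice.

So $\mathfrak B$ is a Heyting algebra. Its implication agrees with that of $\mathfrak A$ whenever the value of the latter lies in $\mathfrak B$. Hence $\mathfrak B$ refutes $C$, and expressions are evaluated alike in the two algebras.

Take an axiom $\Pi\to R$ and a valuation in $\mathfrak B$, and let $e$ be the value of $\Pi$ in $\mathfrak B$. In either algebra, $e$ is below the value of a rule $A\to B$ iff $e\wedge A\le B$. Thus $e\le\Pi$ in $\mathfrak A$, so $e\le R$ in $\mathfrak A$, so $e\le R$ in $\mathfrak B$. Therefore $\mathfrak B$ validates the logic. ∎

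## 3 The weakest logic of a rule language

We begin with the translation that provides the axioms.

**Definition 5.** Let $R$ be a formula with set of atoms $P$. The program $R^*$ contains the rule

$$\bigwedge Y\ \to\ \bigvee(P\setminus Y)\ \vee\ \neg\Big(\bigwedge X\wedge\neg\bigvee(P\setminus X)\Big)$$

for each pair $Y\subseteq X\subseteq P$ with $\langle Y,X\rangle\not\models R$. We put $\Pi^*=\bigcup_{R\in\Pi}R^*$.

**Lemma 6.**

1. *$M\models R^*$ iff $\langle x,t\rangle\models R$ for all nodes $x$ and all $t\in\mathrm{top}(x)$.*
2. *$R\equiv_{\mathbf{G3}}R^*$, and $\Pi\vdash_{\mathbf{G3}}R$ implies $\Pi^*\vdash_{\mathbf{IPL}}R^*$.*
3. *If $R$ is a rule and all terminal nodes of $M$ have the same atoms, then $M\models R$ iff $M\models R^*$.*
4. *If $R\in L_0$, then $R\equiv_{\mathbf{IPL}}R^*$.*

*Proof.* The displayed rule is violated at $x$ iff $\mathrm{atom}(x)\cap P=Y$ and $\mathrm{atom}(t)\cap P=X$ for some $t\in\mathrm{top}(x)$. This gives 1, and 2 follows. In 3, both sides say that no type $(\mathrm{atom}(x),\{X\})$ violates $R$, where $X$ is the common set of atoms of the terminal nodes. In 4, both sides say that every $\mathrm{atom}(x)$ satisfies $R$ classically. ∎

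So $R^*$ is evaluated by testing $R$ on certain pairs of nodes. We show that on a frame for $\mathbf W(L)$, the formulas of $L$ are themselves evaluated by tests on pairs.

**Definition 7.** Fix a language $L$. A pair $(x,y)$ of nodes of $F$ with $x\le y$ is a *test pair* if $M\models R$ implies $\langle x,y\rangle\models R$, for every model $M$ on $F$ and every $R\in L$. The set of test pairs is $E(F)$.

A *folding* is a monotone map $g:F\to F$ that sends test pairs to test pairs. For a model $M$ on $F$, the model $M^g$ gives each node $x$ the atoms that $g(x)$ has in $M$.

Clearly $(t,t)\in E(F)$ for terminal $t$, and $E(F_x)\subseteq E(F)$. The next proof is a version of the usual diagram argument for universal Horn theories.

**Lemma 8.** *Let $L$ be a language, let $F$ validate $\mathbf W(L)$, and let $R\in L$. A model $M$ on $F$ satisfies $R$ iff $\langle x,y\rangle\models R$ for all $(x,y)\in E(F)$. Consequently, $M\models R$ implies $M^g\models R$ for every folding $g$.*

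*Proof.* Let $G$ be a model on $F$ in which each upward closed set is the truth set of infinitely many atoms. For any $M$ and $R$, we can rename the atoms of $R$ so that the new atoms have the same truth sets in $G$ as the old ones have in $M$. So both in the lemma and in the definition of test pairs it suffices to consider $G$.

Let $T=\{R'\in L\mid G\models R'\}$ and suppose $G\not\models R$. As $F$ validates $\mathbf W(L)$, no finite part of $T$ implies $R$ in **G3**. By compactness of **G3**, some $\langle Y,X\rangle$ satisfies $T$ but not $R$. Both $Y$ and $X$ are classical models of $T\cap L_0$.

Every classical model $Z$ of $T\cap L_0$ equals $\mathrm{atom}(z)$ for a node $z$ of $G$. Otherwise, choose for each $z$ an atom $p_z$ on which $Z$ and $\mathrm{atom}(z)$ differ. The rule

$$\bigwedge\{p_z\mid p_z\in Z\}\to\bigvee\{p_z\mid p_z\notin Z\}$$

is then true in $G$ and false in $Z$.

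Thus $Y=\mathrm{atom}(x)$ and $X=\mathrm{atom}(y)$ for some $x$ and $y$. An atom with truth set $F_x$ shows that $x\le y$. Since $\langle x,y\rangle\models T$, the pair $(x,y)$ is a test pair, and it refutes $R$. The other direction holds by definition. ∎

It remains to find out which pairs are test pairs.

**Lemma 9.** *Suppose the fork $V$ validates $\mathbf W(L)$.*

1. *$(r,1)$ and $(r,2)$ belong to $E(V)$.*
2. *Let $R\in L$ be a rule, and let $M$ be any model whose terminal nodes carry at most two different sets of atoms. Then $M\models R$ implies $M\models R^*$.*

*Proof.* If 1 fails, then by symmetry all test pairs have the form $(x,x)$. The map $g$ that sends $2$ to $1$ and fixes the other nodes is then a folding. Since $M^g$ reduces to $\langle r,1\rangle$ for each model $M$ on $V$, Lemma 8 gives $(r,1)\in E(V)$, a contradiction.

For 2, let $S(x)=\{X_1,X_2\}$, possibly with $X_1=X_2$. Put $\mathrm{atom}(x),X_1,X_2$ on the nodes $r,1,2$ of $V$. All types of this model occur in $M$, so it satisfies $R$. By 1, so do both models $\langle\mathrm{atom}(x),X_i\rangle$. ∎

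**Lemma 10.** *Let $L$ be a rule language and let $F$ validate $\mathbf W(L)$. Suppose $(x,y)\in E(F)$ with $y$ not terminal. Let $Y\subseteq Z\subseteq X$, with $Y=Z$ in case $x=y$. If $R\in L$ holds in $\langle Y,X\rangle$ and in $\langle Z,X\rangle$, then it holds in $\langle Y,Z\rangle$.*

*Proof.* Put $Y$ on ${\downarrow}x$, put $Z$ on the rest of ${\downarrow}y$, and put $X$ elsewhere. All terminal nodes carry $X$ and the model satisfies $R^*$. By Lemma 6 it satisfies $R$. Now use that $(x,y)$ is a test pair. ∎

**Lemma 11.** *Let $L$ be a rule language and let $F$ validate $\mathbf W(L)$. Then $(x,t)\in E(F)$ whenever $t\in\mathrm{top}(x)$.*

*Proof.* We use induction on the size of $F$. If $F$ has one terminal node, Lemma 6 applies. Otherwise $V$ is a p-morphic image of $F$: fix a terminal node $s$, and send $x$ to $1$ if $\mathrm{top}(x)=\{s\}$, to $2$ if $s\notin\mathrm{top}(x)$, and to the root in the remaining case. So Lemma 9 is available.

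Write $E=E(F)$ and $D=\{y\mid(r,y)\in E\}$. By the induction hypothesis for cones, the claim holds for $x\ne r$. Suppose that some terminal node is outside $D$.

We will find a terminal node $t\notin D$ and a folding $g$ that fixes $r$ and $t$ and takes at most two values on the terminal nodes. Then for $R\in L$, if $M\models R$ we get $M^g\models R$ by Lemma 8, and $M^g\models R^*$ by Lemma 9. Hence $\langle r,t\rangle\models R$ in $M$. This means that $t\in D$, a contradiction.

*Case 1: some $(x,y)\in E$ has $x<y$ with $y$ not terminal.* By Lemma 10,

$$u\le v\le w,\quad(u,w)\in E,\quad(v,w)\in E\quad\Longrightarrow\quad(u,v)\in E.$$

Taking $w$ terminal shows that every pair $u\le v$ with $u\ne r$ is in $E$. Taking $u=r$ then shows that $D$ is downward closed.

(a) Suppose some $u\in D\setminus\{r\}$ is below a node outside $D$. Then $u$ is below a terminal node $t\notin D$. Let $g$ fix $r$, send $D\setminus\{r\}$ to $u$, and send all other nodes to $t$. This map is monotone. Test pairs starting at $r$ go to $(r,r)$ or $(r,u)$, which are in $E$. The other test pairs go to pairs not starting at $r$, which are in $E$ too.

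(b) Otherwise take any terminal $t\notin D$. Let $g$ send $D\cup\{r\}$ to $r$ and all other nodes to $t$. This map is monotone. A test pair starting in $D\cup\{r\}$ ends in $D$ and goes to $(r,r)$. If there is such a pair, then $D$ is nonempty, so $(r,r)\in E$. The other test pairs go to $(t,t)$.

*Case 2: every test pair has the form $(x,x)$ or ends in a terminal node.*

(a) Suppose some $u\ne r$ is below terminal nodes $s\in D$ and $t\notin D$. Let $g$ fix $r$, send the terminal nodes in $D$ to $s$, send the other terminal nodes to $t$, and send all remaining nodes to $u$. This map is monotone. A test pair other than $(r,r)$ goes to one of

$$(r,s),\quad(u,s),\quad(u,t),\quad(s,s),\quad(t,t),\quad(u,u).$$

The first five are in $E$. The last arises only from a test pair $(x,x)$ with $x$ not terminal. In that case Lemma 10 and $(u,t)\in E$ give $(u,u)\in E$.

(b) Otherwise, for each $x\ne r$ the set $\mathrm{top}(x)$ is contained in $D$ or disjoint from it. Let $g$ fix $r$, send the nodes of the first kind (if any) to one terminal $s\in D$, and send those of the second kind to one terminal $t\notin D$. Comparable nodes other than $r$ are of the same kind. So $g$ is monotone, and a test pair other than $(r,r)$ goes to $(r,s)$, $(s,s)$ or $(t,t)$. ∎

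**Theorem 12.** *For every rule language $L$,*

$$\mathbf W(L)=\mathbf{IPL}+\{R\leftrightarrow R^*\mid R\in L\}.$$

*Proof.* The inclusion from left to right follows from Lemma 6(2).

For the converse, let $F$ validate $\mathbf W(L)$, let $M$ be a model on $F$, and let $R\in L$. If $M\models R$, then $M\models R^*$ by Lemma 11.

Suppose $M\models R^*$ and let $(x,y)\in E(F)$. If $y$ is terminal, then $\langle x,y\rangle\models R$. If not, choose $t\in\mathrm{top}(y)$. Both $\langle x,t\rangle$ and $\langle y,t\rangle$ satisfy $R$, so $\langle x,y\rangle$ does by Lemma 10. Hence $M\models R$ by Lemma 8.

The same holds for every cone of $F$, so $F$ validates $R\leftrightarrow R^*$. By Lemma 4 this formula belongs to $\mathbf W(L)$. ∎

In particular, combining different kinds of rules never calls for axioms beyond those needed for each kind separately.

**Corollary 13.** *For rule languages, $\mathbf W(L\cup L')=\mathbf W(L)+\mathbf W(L')$. If $L$ consists of $L_0$ and the renamings of finitely many rules, then $\mathbf W(L)$ is finitely axiomatizable and decidable.*

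*Proof.* Use Theorem 12 and Lemma 6(4). Decidability follows from finite axiomatizability and Lemma 4. ∎

## 4 The logics that occur

We now describe the axioms $R\leftrightarrow R^*$ in terms of frames.

**Definition 14.** Let $I$ be a finite set with at least two elements. A *complex* on $I$ is a family $K$ of nonempty proper subsets of $I$ that contains the singletons and is closed under nonempty subsets. A *$K$-colouring* of a frame is a map $c$ from its terminal nodes onto $I$ such that $c[\mathrm{top}(x)]\in K\cup\{I\}$ for every node $x$.

Number the elements of $I$ as $1,\dots,n$. Put $C_i=p_i\wedge\bigwedge_{j<i}\neg p_j$ for $i<n$, and $C_n=\bigwedge_{j<n}\neg p_j$. Each classical model satisfies exactly one $C_i$. With a further atom $q_\sigma$ for each $\sigma\in K$, let

$$A_K=\bigvee_{i\in I}\neg C_i,\qquad B_K=\Big(\bigvee_{\sigma\in K}q_\sigma\Big)\wedge\neg\bigvee_{\sigma\in K,\ i\notin\sigma}(q_\sigma\wedge C_i),$$

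$$\gamma_K=(A_K\to B_K)\to B_K.$$

**Lemma 15.** *A frame refutes $\gamma_K$ iff one of its cones has a $K$-colouring.*

*Proof.* Suppose $x\models A_K\to B_K$ and $x\not\models B_K$. Give each $t\in\mathrm{top}(x)$ the colour $i$ for which $t\models C_i$. A node $y\ge x$ refutes $A_K$ iff all colours occur above it, and this is the case for $x$. If $y\models A_K$, then $y\models B_K$. So some $q_\sigma$ holds at $y$, and all colours above $y$ are in $\sigma$. Thus we have a $K$-colouring of $F_x$.

Conversely, let $c$ be a $K$-colouring of a cone. On this cone, make $p_i$ true exactly at the terminal nodes of colour $i$, and make $q_\sigma$ true at $y$ iff $c[\mathrm{top}(y)]\subseteq\sigma$. Then $A_K$ and $B_K$ both hold at exactly those $y$ with $c[\mathrm{top}(y)]\ne I$. So the root of the cone refutes $\gamma_K$. ∎

**Lemma 16.** *For every rule $R$ there is a finite set $\mathcal K$ of complexes such that*

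$$\mathbf{IPL}+(R\leftrightarrow R^*)=\mathbf{IPL}+\{\gamma_K\mid K\in\mathcal K\}.$$

*Proof.* Let $R$ be $A\to B$, and consider only the atoms of $R$. Suppose that $F$ refutes $R\leftrightarrow R^*$ and that all its proper cones validate it. Take a model $M$ on $F$ that satisfies exactly one of $R$ and $R^*$. Put $Y=\mathrm{atom}(r)$ and $I=S(r)$. By Lemma 6(3), $|I|\ge2$. We construct a complex $K$ on $I$ such that

- (i) $t\mapsto\mathrm{atom}(t)$ is a $K$-colouring of $F$;
- (ii) every frame with a $K$-colouring refutes $R\leftrightarrow R^*$.

Only finitely many complexes can arise in this way, since $R$ has finitely many atoms. Let $\mathcal K$ be the set of them. By Lemma 15 the two logics then have the same finite frames, so by Lemma 4 they are equal.

*Case 1: $M\models R^*$ and $M\not\models R$.* The proper cones satisfy $R$, so $(Y,I)$ violates $R$. On the other hand, $\langle Y,X\rangle\models R$ for all $X\in I$. Let $K$ consist of all nonempty proper subsets of $I$. Then (i) is trivial. For (ii), given a $K$-colouring $c$, put $c(t)$ on each terminal node $t$ and $Y$ on all other nodes. This model satisfies $R^*$, and its root has type $(Y,I)$.

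*Case 2: $M\models R$ and $M\not\models R^*$.* Neither $(Y,I)$ nor any $(X,\{X\})$ with $X\in I$ violates $R$. Put

$$J=\{X\in I\mid\langle Y,X\rangle\models R\}.$$

The proper cones satisfy $R^*$, so $J\ne I$. Let $K$ consist of the nonempty proper subsets $\sigma$ of $I$ such that

$$\sigma\subseteq J\qquad\text{or}\qquad\big(\textstyle\bigcap\sigma,\ \sigma\big)\models B.$$

By (1), $K$ is closed under nonempty subsets. If $X\in I\setminus J$, then $(Y,\{X\})\models A$, so $(X,\{X\})$ satisfies $A$ and hence $B$. Thus $K$ contains all singletons.

For (i), let $x$ be a nonterminal node with $\sigma=S(x)\ne I$. If $x\models B$, then $\sigma\in K$ by (1). Otherwise $x\not\models A$, so $(Y,\sigma)\not\models A$. Restrict $M$ to the proper cone $F_x$ and replace the atoms of $x$ by $Y$. The new model still satisfies $R$, and hence it satisfies $R^*$. Therefore $\sigma\subseteq J$.

For (ii), suppose a frame $G$ validates $R\leftrightarrow R^*$ and has a $K$-colouring $c$. Write $\sigma_y=c[\mathrm{top}(y)]$. Call $y$ *high* if it is terminal, or if $\sigma_y\ne I$ and $(\bigcap\sigma_y,\sigma_y)\models B$. The high nodes form an upward closed set not containing the root. Put $\bigcap\sigma_y$ on each high node $y$, and $Y$ on the other nodes. This defines a model, and it refutes $R^*$ because $J\ne I$.

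No high node violates $R$. Any other node $y$ has type $(Y,I)$, which does not violate $R$, or type $(Y,\sigma_y)$ with $\sigma_y\subseteq J$. In the latter case, consider the model on $G_y$ with $c(t)$ on each terminal $t$ and $Y$ elsewhere. It satisfies $R^*$ and hence $R$, so $(Y,\sigma_y)$ does not violate $R$ either. Our model on $G$ therefore satisfies $R$ but not $R^*$, a contradiction. ∎

**Theorem 17.** *An intermediate logic is $\mathbf W(L)$ for some rule language $L$ iff it is axiomatized over* **IPL** *by a set of formulas $\gamma_K$. All these logics have the finite model property.*

*Proof.* One direction follows from Theorem 12 and Lemma 16, and the finite model property from Lemma 4.

For the other direction, let $R_K$ be the rule $A_K\to B_K$. Since $n\ge2$, the expression $A_K$ holds in every here-and-there model. Moreover, $B_K$ holds in a model iff it holds in all $\langle x,t\rangle$ with $t\in\mathrm{top}(x)$. Hence $R_K^*\equiv_{\mathbf{IPL}}B_K$, and $R_K\leftrightarrow R_K^*$ is equivalent to $\gamma_K$. Now add the renamings of the required rules $R_K$ to $L_0$, and apply Theorem 12 and Lemma 6(4). ∎

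Let $\mathbf{BTW}_n$ be the logic of the frames with at most $n$ terminal nodes, so that $\mathbf{BTW}_1=\mathbf{KC}$. By Lemmas 4 and 15, it is axiomatized by $\gamma_K$ for the complex $K$ of all nonempty proper subsets of an $(n+1)$-element set. So each $\mathbf{BTW}_n$ is the weakest logic of a rule language.

For a complex $K$ on $I$, let $F_K$ be the frame $K\cup\{I\}$ ordered by reverse inclusion. It refutes $\gamma_K$.

**Corollary 18.** *Let $L$ range over rule languages.*

1. *$\mathbf W(L)=\mathbf{KC}$ iff the fork refutes $R\leftrightarrow R^*$ for some $R\in L$. Otherwise $\mathbf W(L)\subseteq\mathbf{BTW}_2$.*
2. *For each $n$, only finitely many logics $\mathbf W(L)$ contain $\mathbf{BTW}_n$. For $n=3$ there are six, and they form a chain.*

*Proof.* The only complex on two elements axiomatizes **KC**, which the fork refutes. If $|I|>n$, then $\gamma_K\in\mathbf{BTW}_n$. With Theorems 12 and 17, this proves 1 and the first part of 2.

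Up to isomorphism, the complexes on three elements are $K^0,\dots,K^3$, where $K^e$ has $e$ two-element members. A frame with three terminal nodes has a $K^e$-colouring iff at most $e$ two-element sets have the form $\mathrm{top}(x)$. So the logics $\mathbf{BTW}_3+\gamma_{K^e}$ increase with $e$. The frames $F_{K^e}$ separate them from each other and from $\mathbf{BTW}_3$, and the last of them is $\mathbf{BTW}_2$. Together with $\mathbf{BTW}_3$ and **KC** this makes six. ∎

For example, $(\neg p\to q)^*$ is equivalent to $q\vee\neg\neg p$. The fork with $\emptyset$ at the root and $\{p\}$, $\{q\}$ at the terminal nodes separates the two formulas. So adding the rules $\neg p\to q$ to $L_0$ already requires **KC**. Likewise $(\neg\neg p\to p)^*$ is equivalent to $p\vee\neg p$. Of these two ways of writing a choice rule, the first requires **KC** and the second only **IPL**.

**Corollary 19.** *There are continuum many logics $\mathbf W(L)$ with $L$ a rule language.*

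*Proof.* For $j\ge1$ let $K_j$ consist of the nonempty subsets of size at most $j$ of a $(j+2)$-element set. We claim that $F_{K_j}$ validates $\gamma_{K_i}$ for $i\ne j$.

If $i>j$, there are too few terminal nodes for a $K_i$-colouring. If $i<j$ and some cone has a $K_i$-colouring, choose $i+1$ of its terminal nodes with distinct colours. Their union is a node of the cone with exactly $i+1$ colours above it, which is not allowed.

So different sets of axioms $\gamma_{K_j}$ give different logics, and Theorem 17 applies. ∎

## 5 Strong equivalence in intuitionistic logic

By Theorem 12, **IPL** suffices for a rule language iff each of its rules $R$ is intuitionistically equivalent to $R^*$. When implications may be nested there is a second possibility, in which all pairs of nodes are tested.

**Definition 20.** Let $R$ be a formula with set of atoms $P$. Then $R^\circ$ is the conjunction of the formulas

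$$\bigwedge Y\ \to\ \bigvee(P\setminus Y)\ \vee\ \Big(\bigwedge X\to\bigvee(P\setminus X)\Big)$$

for all $Y\subseteq X\subseteq P$ with $\langle Y,X\rangle\not\models R$. We put

$$L^*=\{R\mid R\equiv_{\mathbf{IPL}}R^*\},\qquad L^\circ=\{R\mid R\equiv_{\mathbf{IPL}}R^\circ\}.$$

As in Lemma 6, $M\models R^\circ$ iff $\langle x,y\rangle\models R$ for all $x\le y$.

**Lemma 21.** *Up to intuitionistic equivalence:*

1. *$L^*$ consists of the conjunctions of rules $A\to B\vee\neg C$ with $A,B$ negation-free;*
2. *$L^\circ$ consists of the conjunctions of formulas $A\to B\vee(C\to D)$ with $A,B,C,D$ negation-free expressions.*

*Both are languages, neither contains the other, and $\mathbf W(L^*)=\mathbf W(L^\circ)=\mathbf{IPL}$.*

*Proof.* The formulas $R^*$ and $R^\circ$ have the stated forms. Conversely, a rule as in 1 fails in $M$ iff there are $x$ and $t\in\mathrm{top}(x)$ such that, classically, $\mathrm{atom}(x)$ satisfies $A\wedge\neg B$ and $\mathrm{atom}(t)$ satisfies $C$. This happens iff the rule fails in some $\langle x,t\rangle$ with $t\in\mathrm{top}(x)$. So these rules and their conjunctions are in $L^*$. The argument for 2 is the same, with arbitrary pairs $x\le y$ and with $C\wedge\neg D$ in place of $C$. In particular, both sets are languages.

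Both translations turn consequence in **G3** into consequence in **IPL**, so both weakest logics are **IPL**.

The formula $\neg\neg p$ is in $L^*$ but not in $L^\circ$, since $(\neg\neg p)^\circ$ is equivalent to $p$. The formula $R=p\vee(q\to s)$ is in $L^\circ$ but not in $L^*$, since the chain with atoms $\emptyset$, $\{p,q\}$, $\{p,q,s\}$ satisfies $R^*$ and refutes $R$. ∎

By Lemma 6(2), every program is strongly equivalent to a program in $L^*$. So the need for **KC** comes from the way rules are written, and not from what they express.

**Theorem 22.** *For any language $L$ in the sense of Definition 1, $\mathbf W(L)=\mathbf{IPL}$ iff $L\subseteq L^*$ or $L\subseteq L^\circ$.*

*Proof.* One direction follows from Lemma 21. For the other, let $\mathbf W(L)=\mathbf{IPL}$, so that Lemma 8 applies to every frame.

For a node $u\ne r$ of $F$, let $F^u$ be $F$ with a new node $u'$ that lies above $r$ only, and below exactly the nodes $z>u$. Giving $u'$ the atoms of $u$ extends any model $M$ on $F$ to a model that reduces to $M$. Hence

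$$(r,u')\in E(F^u)\quad\Longrightarrow\quad(r,u)\in E(F).\tag{2}$$

We first show that $R\vdash_{\mathbf{IPL}}R^*$ for all $R\in L$. If not, then after passing to a cone we have a model $M\models R$ on a frame $F$, and a terminal node $t\ne r$, with $\langle r,t\rangle\not\models R$.

Some test pair $(r,y)$ starts at the root, by Lemma 8 applied to an atom that is false only at $r$. Let $Y,Z,X$ be the sets of atoms of $r,y,t$ in $M$. Then $R$ holds in $\langle Y,Z\rangle$, $\langle Z,Z\rangle$ and $\langle X,X\rangle$, but not in $\langle Y,X\rangle$.

On $F^t$ put $Y$ at $r$, put $X$ at $t'$, and put $Z$ elsewhere. This model reduces to a model on the fork that refutes $R$, by Lemma 9(1). So some test pair of $F^t$ refutes $R$. It is not $(r,r)$, because $M$ extends to a model of $R$ on $F^t$ with $Y$ at the root. The only other candidate is $(r,t')$. By (2) we get $(r,t)\in E(F)$, a contradiction.

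Now suppose $L\not\subseteq L^*$. Then there are $R_0\in L$ and a model on a frame $F_0$ that satisfies $R_0^*$ but not $R_0$. Some $(x,y)\in E(F_0)$ refutes $R_0$, and $y$ is not terminal. Choose $t\in\mathrm{top}(y)$, and let $Y,Z,X$ now be the sets of atoms of $x,y,t$. Thus $R_0$ holds in $\langle Y,X\rangle$ and $\langle Z,X\rangle$, but not in $\langle Y,Z\rangle$.

For any $Y'\subseteq X'$, the model on $F_0$ with $Y'$ on ${\downarrow}y$ and $X'$ elsewhere reduces to $\langle Y',X'\rangle$. As $(x,y)$ is a test pair,

$$\langle Y',X'\rangle\models R\quad\Longrightarrow\quad\langle Y',Y'\rangle\models R\qquad\text{for all }R\in L.\tag{3}$$

In particular $R_0$ holds in $\langle Y,Y\rangle$ and $\langle Z,Z\rangle$, so $x<y$. Put $Y$ on ${\downarrow}x$, put $Z$ on the rest of ${\downarrow}y$, and put $X$ elsewhere. This model on $F_0$ refutes $R_0$, because the test pair $(x,y)$ does. It reduces to the three-element chain with atoms $Y,Z,X$, so that chain refutes $R_0$.

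Let $F$ be any frame and $u\ne r$ a nonterminal node. On $F^u$ put $Y$ at $r$, put $Z$ at $u'$, and put $X$ elsewhere. This model reduces to the same chain, so it refutes $R_0$. Its only pair refuting $R_0$ is $(r,u')$. By Lemma 8 and (2), $(r,u)\in E(F)$.

For terminal $u$ we have $(r,u)\in E(F)$ by the first part of the proof, and then $(r,r)\in E(F)$ by (3). Applying this to cones, we see that in every frame all pairs $v\le w$ are test pairs. By Lemma 8, $L\subseteq L^\circ$. ∎

The assumption that a language contains $L_0$ cannot be weakened to containing the Horn clauses. Let $H$ consist of the Horn clauses and all rules $\neg\neg p\vee\neg\neg q$, and define $\mathbf W(H)$ as before. Suppose $\Pi\cup\{R\}\subseteq H$ and $\Pi\nvdash_{\mathbf{IPL}}R$. Take a model of $\Pi$ whose root violates $R$. Horn clauses are preserved under intersections, and $r\models\neg\neg p$ iff $p\in\bigcap S(r)$. Hence $\langle\mathrm{atom}(r),\bigcap S(r)\rangle$ satisfies $\Pi$ and refutes $R$, which shows that $\mathbf W(H)=\mathbf{IPL}$.

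However, for $R=\neg\neg p\vee\neg\neg q$ the program $R^*$ is equivalent to $\neg\neg(p\vee q)$, and substituting $\neg p$ for $q$ in $R^*\to R$ yields the axiom of **KC**. So Theorem 12 fails for $H$. The classification for sets of rules that do not contain $L_0$ remains open.
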